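# A Quasi-Polynomial Tradeoff between Plan Library Size and Adaptation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based planner stores solved problems in order to search less on new ones. We ask how much search a library saves in a finite deterministic domain about which we assume only that costs are positive and that each state has at most $b$ successors and $b$ predecessors. Fix the goal, and let the library hold optimal solutions or dead-end marks for a $1/K$ fraction of the states.

We give a domain-independent adaptation algorithm that is sound, complete, and optimal with any library. Every domain has a library of the stated size with which the algorithm solves every problem in time $(bK)^{O(\log bK)}$, whatever the number of states. If the library is instead a uniform random sample, a second algorithm computes the optimal cost of a uniformly random problem in the same time, with error probability at most $1/K$. For sampled libraries this is nearly best possible. Even when $b=2$, an algorithm that explores the domain as a black box from the initial state needs $K^{\Omega(\log K/\log\log K)}$ steps to decide whether a plan exists.

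## 1. Introduction

Plan reuse trades memory for search. With no library, a planner may have to explore all $N$ states of its domain. With a case for every state, it need not search at all. The appeal of case-based planning rests on the hope that the territory between these extremes is favorable.

Anyone who builds such a planner faces three questions:

- **STORAGE**: Which problems should the library contain?
- **USE**: How should the stored cases direct the search on a new problem?
- **BENEFIT**: How much search remains?

This paper answers the three questions together, in the worst case over domains.

### 1.1 Motivation

Hanks and Weld (1995) proposed that adaptation be studied independently of any domain, as search that moves both forward and backward through a graph. They estimated its benefit on the assumption that retrieval supplies a case close to a solution. They left open what a library should contain so that retrieval succeeds.

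Closeness alone gives a weak guarantee. By storing a $1/K$ fraction of the states, one can ensure that every solvable state has an optimal plan that meets a case or a goal within $K$ steps. But a search to that depth costs $b^K$. If all actions are reversible and any plan will do, the search can stop at the first case it sees. If there are dead ends, or if plan cost matters, the first case may be useless.

We obtain a much better bound by using cases to rule paths out. A case that lies *upstream* of a state limits how good that state can be. Such cases are themselves hard to find, so we use short-range inferences to make longer-range ones affordable. We work in the space of world states rather than that of partial plans, and an adapted plan is a new prefix followed by a stored plan.

Our contributions are as follows, for domains with positive costs and branching at most $b$ in both directions:

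- Every domain has a library of at most $N/K$ cases with which every problem is solved optimally in time $(bK)^{O(\log bK)}$. The bound includes retrieval and continues to hold when further cases are added (Theorem 1).

- With a uniformly sampled library, the same time suffices to compute the optimal cost of all but a $1/K$ fraction of the problems, in expectation (Theorem 2).

- With a uniformly sampled library, every local black-box algorithm needs $K^{\Omega(\log K/\log\log K)}$ steps in some domains (Theorem 3). For constant $b$, this determines the exponent in Theorem 2 to within a factor $O(\log\log K)$.

- A local algorithm that is always correct and never examines predecessors can need $2^{\Omega(K)}$ steps, however the library is chosen (Theorem 4).

Section 2 reviews earlier analyses of reuse. Sections 3 and 4 develop the algorithm, and Section 5 proves its properties. Section 6 treats sampled libraries. Sections 7 and 8 give the lower bounds. Section 9 credits related techniques, and Section 10 discusses limitations.

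## 2. Previous Work on the Value of a Library

The best-known formal results on reuse are negative. Nebel and Koehler (1995) showed that modifying a given plan is in the worst case no easier than generating one. Liberatore (2004) showed that no library of polynomial size makes STRIPS planning polynomial unless the polynomial hierarchy collapses. These results do not say what a larger library achieves.

Positive results rely on a relationship between the case and the new problem. Au, Muñoz-Avila, and Nau (2002) analyze the savings from replaying a derivation. De Haan, Roubíčková, and Szeider (2013) identify parameters of the required modification that make reuse tractable. Work on library maintenance selects cases by the problems they cover (Smyth & Keane, 1995), taking the adapter's power as given.

A library can also be seen as a compressed table of optimal costs. Compressed pattern databases generally lose accuracy (Felner, Korf, Meshulam, & Holte, 2007). The lossless encoding of Breyer and Korf (2010) applies to reversible unit-cost domains and keeps 1.6 bits for every state. We are not aware of a published method that recovers exact costs in arbitrary bounded-degree domains from an arbitrarily small fraction of the entries, in time independent of $N$.

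## 3. Reasoning from Cases

### 3.1 Data Structures

A *domain* is a directed graph $G$ on $N$ states, with positive edge costs and a set of goal states. At most $b\ge2$ edges leave each state and at most $b$ enter it. A *problem* is an initial state. Several goals can be handled by taking one copy of the domain for each. Paths may repeat states and may have zero steps.

Let $\varphi(v)$ be the cost of an optimal plan from $v$. If $v$ has no plan, it is a *dead end* and we set $\varphi(v)=M$, a fixed number larger than every optimal plan cost. Every path $\pi$ from $u$ to $v$ satisfies

$$\varphi(u)\le \mathrm{cost}(\pi)+\varphi(v). \tag{1}$$

The *case* for a state $z$ records $\varphi(z)$ and, if one exists, an optimal plan. A *library* is a set of cases indexed by state.

*Inspecting* a state returns its incident edges with their costs and endpoints, its goal status, and its case if it has one. An adapter is *local* if it inspects only the initial state and states named by earlier inspections. Inspections and arithmetic operations take unit time, and stored plans are returned by reference.

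Throughout, $K\ge2$ and $k=bK$. Logarithms have base 2.

### 3.2 Brackets and Open Paths

A *bracket* is a pair of functions with $\mathrm{lo}\le\varphi\le\mathrm{hi}$. The *trivial* bracket has $\mathrm{lo}=0$ everywhere, $\mathrm{hi}=0$ at goals, and $\mathrm{hi}=M$ elsewhere.

Our algorithms consider only paths that avoid a set $H$ of *removed* states. This set is empty until Section 6, and $\varphi$ always refers to the whole domain. Let $d_r(u,v)$ be the least cost of a path from $u$ to $v$ in $G-H$ with at most $r$ steps, or $\infty$ if there is none.

**Definition:** *A path $\pi$ from $u$ to $v$ is* open *if $\mathrm{cost}(\pi)+\mathrm{lo}(v)<\mathrm{hi}(u)$. The pair $(u,v)$ is* $r$-open *if $d_r(u,v)+\mathrm{lo}(v)<\mathrm{hi}(u)$.*

An open path is one that might still lead to a better plan for $u$. Tightening the bracket or removing states never creates an open path.

The *$r$-propagation* of a bracket is

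$$\mathrm{hi}'(u)=\min_w\,[d_r(u,w)+\mathrm{hi}(w)],\qquad \mathrm{lo}'(v)=\max_w\,[\mathrm{lo}(w)-d_r(w,v)].$$

By (1) this is again a bracket, and it is at least as tight. Two successive $r$-propagations equal one $2r$-propagation.

**Lemma 1:** *(a) To compute $\mathrm{hi}'(u)$ it suffices to consider $w=u$ and the $r$-open pairs $(u,w)$. To compute $\mathrm{lo}'(v)$ it suffices to consider $w=v$ and the $r$-open pairs $(w,v)$.*

*(b) If a path of at most $r$ steps is open after $r$-propagation, then all its subpaths were open before.*

If $w$ gives a term below $\mathrm{hi}(u)$, then $d_r(u,w)+\mathrm{lo}(w)\le d_r(u,w)+\mathrm{hi}(w)<\mathrm{hi}(u)$. If $w$ gives a term above $\mathrm{lo}(v)$, then $d_r(w,v)+\mathrm{lo}(v)<\mathrm{lo}(w)\le\mathrm{hi}(w)$. This proves (a).

For (b), cut the path at $u,x,y,v$ into pieces with costs $\alpha,\gamma,\beta$. We have $\mathrm{hi}'(u)\le\alpha+\mathrm{hi}(x)$ and $\mathrm{lo}'(v)\ge\mathrm{lo}(y)-\beta$. Substituting into $\alpha+\gamma+\beta+\mathrm{lo}'(v)<\mathrm{hi}'(u)$ gives $\gamma+\mathrm{lo}(y)<\mathrm{hi}(x)$. ∎

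## 4. The Adaptation Algorithm

### 4.1 Doubling the Radius

The algorithm maintains a radius $r$, a bracket, and two *lists* for each state $u$. One list holds the $r$-open pairs $(u,v)$ and the other the $r$-open pairs $(v,u)$, each with its value of $d_r$. At radius 1 the lists are read off the neighbors of $u$ and have at most $b+1$ entries. A stage inserts a set $S$ of cases and doubles the radius.

```
function Stage(r, S)
1   for each case z in S do lo(z) := hi(z) := φ(z)
2   Apply r-propagation twice, using the old lists
3   for each state u do build the lists of 2r-open pairs,
        searching only states within two old list entries of u
```

Line 2 is correct by Lemma 1(a), since the old lists contain every pair that is still $r$-open.

For line 3, take a path from $u$ with at most $2r$ steps that is open after line 2. Each of its prefixes splits into two subpaths of at most $r$ steps. By Lemma 1(b), applied at radius $2r$, both subpaths were open before the stage. The whole path therefore lies among the states reached from $u$ by following two old list entries. Running $2r$ rounds of Bellman–Ford on those states finds all $2r$-open pairs $(u,v)$ with their exact distances. Paths into $u$ are treated symmetrically.

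In particular, old lists of length at most $B$ produce new lists of length at most $B^2$.

### 4.2 The Adaptation Loop

```
function Adapt(s, Library): optimal cost
1   Start with the trivial bracket and r := 1
2   loop forever:
3       Stage(r, Library);  r := 2r
4       if at most r pairs (s,v) are r-open then return hi(s)
```

Each value $\mathrm{hi}(u)<M$ carries the path that justifies it. This path has fewer than $2r$ steps and ends at a goal or at a solvable case. Appending that case's plan gives a plan of cost $\mathrm{hi}(u)$.

The code is written as though it swept the whole domain, but it is evaluated *on demand*. To obtain the result of a step at one state, we recursively request the results of earlier steps at the states it consults.

**Lemma 2:** *If the radius and all list lengths are $k^{O(1)}$ through stage $i$, then the result of stage $i$ at one state is computed by a local adapter in time $k^{O(i)}$.*

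A stage consists of a constant number of steps. At one state, each step makes $k^{O(1)}$ recursive requests and does $k^{O(1)}$ other work. The recursion has depth $O(i)$. ∎

## 5. Soundness, Completeness, and Running Time

**Theorem 1:** *With any library,* `Adapt` *terminates and returns $\varphi(s)$, together with an optimal plan if $s$ is solvable.*

*Every domain has a set $\Lambda$ of at most $N/K$ states such that, whenever the library includes the cases for $\Lambda$,* `Adapt` *takes time $k^{O(\log k)}$ on every problem. If every solvable state has an optimal plan of at most $L\ge2$ steps, then also stopping when $r\ge L$ bounds this time by $k^{O(\log L)}$.*

### 5.1 Soundness and Completeness

Suppose that $\mathrm{hi}(s)>\varphi(s)$ at line 4. Since $\mathrm{hi}\le M$, the state $s$ is solvable. Every optimal plan for $s$ has more than $r$ steps, or propagation from its goal would have given $\mathrm{hi}(s)=\varphi(s)$. This already justifies stopping when $r\ge L$.

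The first $r+1$ states of an optimal plan are distinct, because costs are positive. Each such state $v$ satisfies

$$d_r(s,v)+\mathrm{lo}(v)\le d_r(s,v)+\varphi(v)=\varphi(s)<\mathrm{hi}(s).$$

So the test in line 4 fails, and `Adapt` never returns a wrong value. The test must succeed once $r\ge N$.

### 5.2 What Should Be Stored?

It remains to keep the lists short. Consider the bracket after the propagation in a stage, and let $r$ denote the new radius.

**Definition:** *A state $w$ is* informative *for $u$ if*

$$d_r(u,w)+\varphi(w)<\mathrm{hi}(u)\quad\text{or}\quad\varphi(w)-d_r(w,u)>\mathrm{lo}(u).$$

*We then call $(w,u)$ an informative pair. Given a threshold $\theta\ge1$, a state is* heavy *if it occurs, in either role, in more than $\theta$ informative pairs.*

Thus $w$ is informative for $u$ when a case for $w$ would tighten the bracket at $u$. Random cases leave few informative pairs.

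**Lemma 3:** *Suppose the cases inserted so far include a sample that contains each state independently with probability $q$, and that the sample is independent of $H$. For each $u$, each of the two inequalities above holds for at most $1/q$ states $w$ in expectation. Hence the expected number of informative pairs is at most $2N/q$.*

Order the states $w$ with finite $d_r(u,w)$ by increasing $d_r(u,w)+\varphi(w)$. After propagation, $\mathrm{hi}(u)$ is at most the value of the first sampled state. Only states before that one can satisfy the first inequality, and their expected number is at most $1/q$. For the second inequality, order by decreasing $\varphi(w)-d_r(w,u)$. ∎

An open pair need not be an informative pair, so Lemma 3 does not bound the lists directly. The next lemma supplies the connection.

**Lemma 4:** *Consider open paths of at most $r$ steps.*

*(a) Every state on such a path from $u$ to $v$ is informative for $u$ or for $v$.*

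*(b) The paths that start at a given state and contain no heavy state have at most $3b\theta^2$ distinct ends. Symmetrically, those that end at a given state and contain no heavy state have at most $3b\theta^2$ distinct starts.*

Let $w$ cut the path into pieces with costs $\alpha$ and $\beta$. If $w$ is not informative for $u$, then

$$\alpha+\varphi(w)\ \ge\ \mathrm{hi}(u)\ >\ \alpha+\beta+\mathrm{lo}(v).$$

So $\varphi(w)-d_r(w,v)\ge\varphi(w)-\beta>\mathrm{lo}(v)$, which proves (a).

By (a), at least one of the following holds:

1. $v$ is informative for $u$.
2. $u$ is informative for $v$.
3. The path has an edge from a state $w$ informative for $u$ to a state $w'$ informative for $v$.

Fix $u$ and consider paths with no heavy state. The first two cases each allow $\theta$ choices of $v$. The third allows $\theta$ choices of $w$, then $b$ of $w'$, then $\theta$ of $v$. The count for fixed $v$ is symmetric. ∎

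We can now choose $\Lambda$. Put $\theta=k^8$ and $J=\lceil18\log k\rceil$. Since $k\ge4$, we have $3b\theta^2\le k^{18}\le2^J$ and $J\le10k$. Sample states with probability $q=1/(4K)$, and run $J$ stages on the whole domain with the sample as library. Let $\Lambda$ be the sample together with every state that is heavy at some stage. By Lemma 3,

$$\mathbb E|\Lambda|\le\frac N{4K}+J\cdot\frac{2\cdot 8KN}{k^8}\le\frac N{2K}.$$

So $|\Lambda|\le N/K$ with probability at least $1/2$.

Now take any library that includes $\Lambda$. Propagation is monotone, so at each stage the bracket is at least as tight as it was with the sample alone. No new informative pairs appear. A stored state occurs in no informative pair, because its own bracket is exact and its value has been propagated. Hence no state is heavy in the first $J$ stages.

By Lemma 4, all lists in these stages have at most $k^{18}$ entries. The test in line 4 therefore succeeds by stage $J$, and Lemma 2 gives both time bounds. This proves Theorem 1. ∎

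### 5.3 STRIPS Domains

A STRIPS state may have exponentially many predecessors, but few states can.

**Corollary 1:** *Fix $\delta>0$. A STRIPS domain with $n$ propositions, polynomially many ground actions of positive cost, and a fixed goal has a library of $2^{n-\Omega(\sqrt n)}$ cases with which every problem is solved optimally in time $O(2^{\delta n})$. If optimal plans have polynomial length, $2^{n-\Omega(n/\log n)}$ cases suffice.*

Let there be $A$ actions and $N=2^n$ states. At most $N/(2K)$ states have more than $2AK$ entering edges. Store their cases and delete them from the graph. If a remaining state had edges to solvable deleted states, give it one edge to a private new goal, at the cost of the best plan through those edges.

The new domain has at most $2N$ states and branching at most $2AK$, and optimal costs are unchanged. Its edges are easy to list, since the predecessors of a state under one action form a subcube. Apply Theorem 1 with $4K$ in place of $K$. Taking $\log K$ to be a small multiple of $\sqrt n$, or of $n/\log n$, gives the two claims. ∎

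## 6. Adapting from a Sampled Library

A working planner often cannot choose its cases. It stores the problems it happens to meet. Call a library *sampled at rate $p$* if it contains each state independently with probability $p$.

**Theorem 2:** *There is a randomized local adapter that runs in time $k^{O(\log k)}$ and has the following property in every domain. If the library is sampled at rate $1/K$ and $s$ is a uniformly random state, it returns $\varphi(s)$ with probability at least $1-1/K$.*

The adapter has no cases for the heavy states. It cannot even recognize them, since heaviness depends on $\varphi$. Instead it removes states that carry too many open pairs, and later estimates what the removal lost.

Since $b$ is only an upper bound, we may assume that $k$ exceeds any given constant. In this section let $J=\lceil3\log k\rceil$ and $B=k^{47}$.

Regard the library as the union of independent samples $S_1,\dots,S_{J+1}$, each at rate $q$, where $(1-q)^{J+1}=1-1/K$. Then $q\ge k^{-2}$. When the adapter first sees a case, it draws that case's memberships, conditioned on there being at least one, and remembers them.

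The following procedure takes lists of length at most $m$ and leaves lists of length at most $m/k$. Open paths are limited to the current radius.

```
function Thin(m)
1   Remove every state that lies on open paths for more than
        k^9·m distinct pairs of endpoints;  recompute the lists
2   Remove every state that has a list longer than m/k;
        recompute the lists
```

Let $\partial$ be the set of remaining states that have a successor in $H$.

```
function Estimate(s): cost
1   Start with the trivial bracket, H := {} and r := 1
2   for i := 1 to J do
3       Stage(r, S_i);  r := 2r
4       for m := B², B²/k, ..., kB do Thin(m)
5   Insert the cases S_{J+1} and apply r-propagation once
6   if s is in H then return 0
7   return the least of hi(s) and the values d_r(s,x) + lo(x), x in ∂
```

### 6.1 Running Time

Each stage starts with lists of length at most $B$ and produces lists of length at most $B^2$. The 47 calls to `Thin` restore the bound $B$.

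These calls can be evaluated on demand. By Section 4.1, every open path through a state $x$ starts within two old list entries of $x$, and stays within two old list entries of its start. Bellman–Ford on these sets, omitting removed states, determines which pairs have an open path through $x$ and recomputes the lists.

In line 7, only open pairs $(s,x)$ can give a value below $\mathrm{hi}(s)$. Each stage still has a constant number of steps, so the argument of Lemma 2 gives time $k^{O(\log k)}$.

### 6.2 Accuracy

**Lemma 5:** *At the end of* `Estimate`, *$\mathbb E|H|=O(N/k^6)$.*

Fix a stage $i$. Define informative pairs just before thinning begins, and let $P$ be their number. At that point $H$ depends only on $S_1,\dots,S_{i-1}$, so Lemma 3 gives $\mathbb EP\le2k^2N$. Take $\theta=k^{19}$, so that at most $2P/\theta$ states are heavy. Thinning only destroys open paths, so Lemma 4 applies throughout the stage.

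Consider one call `Thin(m)`. Let $I(u)$ count the states informative for $u$. By Lemma 4(a), the open paths from $u$ to $v$ together contain at most $I(u)+I(v)$ states. Summed over open pairs, this is at most $2mP$. Line 1 therefore removes at most $2P/k^9$ states.

A pair that is still open has an open path that either avoids all heavy states or contains a heavy state that survived line 1. By Lemma 4(b), the number of such pairs is at most

$$3b\theta^2N+(2P/\theta)\,k^9m.$$

Line 2 removes at most $2k/m$ times this many states. Since $m\ge k^{48}$, that is at most $6N/k^8+4P/k^9$.

Each call thus removes $O(N/k^7)$ states in expectation, and there are $47J=O(k)$ calls. ∎

Now condition on $S_1,\dots,S_J$. This fixes $H$ and $\partial$, with $|\partial|\le b|H|$. The final radius is $r\ge k^3$. We count errors among states $s\notin H$.

If the answer is too small, then $\varphi(s)-d_r(s,x)>\mathrm{lo}(x)$ for some $x\in\partial$. By Lemma 3, applied to $S_{J+1}$, at most $|\partial|/q$ states $s$ are affected in expectation.

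If the answer is too large, then $s$ is solvable. Fix an optimal plan for every solvable state, and consider its first $r$ steps, or the whole plan if it is shorter. There are two cases.

1. *This prefix avoids $H$.* It either reaches a goal or contains $r+1$ distinct states. So $\mathrm{hi}(s)=\varphi(s)$, except with probability at most $(1-q)^r\le e^{-k}$.

2. *This prefix meets $H$.* Let $x(s)\in\partial$ be the state just before it first does so. Then $\varphi(s)=d_r(s,x(s))+\varphi(x(s))$. Group these states $s$ by $x(s)$. If any member of the group of $x$ is in $S_{J+1}$, propagation gives $\mathrm{lo}(x)=\varphi(x)$, and no member receives too large an answer. A group of size $g$ therefore contributes at most $g(1-q)^g\le1/q$ expected errors.

Altogether, the expected number of states answered wrongly is at most

$$(1+2b/q)\,\mathbb E|H|+Ne^{-k}=O(N/k^3).$$

This is below $N/K$ for large $k$, which proves Theorem 2. ∎

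## 7. Polynomial Adaptation Time Is Impossible for Sampled Libraries

One might suspect that the exponent $\log K$ is an artifact of doubling. We show that nearly all of it is necessary.

**Theorem 3:** *There is a constant $c>0$ such that, for all sufficiently large $K$ and all $N\ge K^{\log K}$, there is a distribution on unit-cost domains with $N$ states and $b=2$ that has the following property. Let the library be sampled at rate $1/K$. Every local adapter that makes at most $K^{c\log K/\log\log K}$ inspections decides whether a uniformly random state is solvable with probability less than $2/3$.*

The adapter may be randomized, may know the distribution, and may compute without limit. Each case shows it an entire optimal plan.

We will replace every edge of a domain by a path hidden among decoys. This enlarges the domain by a factor $O(\log^2K)$, but makes each original edge cost $K^{\Omega(1)}$ inspections to cross. We then hide the edges of the resulting domain in the same way, and repeat.

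### 7.1 Blueprints

A *blueprint* is a finite set of states, some marked as goals. Each state has at most two outgoing and two incoming *half-edges*. Half-edges are colored, with equally many outgoing and incoming ones of each color.

The *tree* of a blueprint, rooted at $x$, is grown from a copy of $x$. For each unattached half-edge, independently choose a uniformly random half-edge of the same color and opposite direction, and attach a fresh copy of its owner there. The children of each vertex in each direction are listed in random order.

A blueprint is *rigid* if each state has the same optimal cost however the half-edges are joined, and each solvable non-goal state has a designated outgoing half-edge that always begins an optimal plan. Stored plans follow designated half-edges.

We first analyze adapters on trees. Section 7.5 returns to finite domains.

### 7.2 Hiding an Edge

The *gadget* of depth $\ell$ has layers $-\ell,\dots,\ell$ and the following states:

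- a *wire* of states $w_t$, one in each layer $t$;
- states $g_t$ in layers $0\le t\le\ell$, of which $g_\ell$ is a goal;
- for $1\le j\le\ell$, states $a_{j,t}$ and $z_{j,t}$ in each layer $t$ with $|t|<j$;
- for $1\le j\le\ell$, a set $X_j$ of $2j$ states in layer $j$, and a set $Y_j$ of $2j+1$ states in layer $-j$.

Put $X_0=\emptyset$ and $Y_0=\{g_0\}$. The wire has edges $w_t\to w_{t+1}$. The remaining half-edges are listed below. Each row defines a separate color for each $j=1,\dots,\ell$, and the first two rows do so for each $t$ with $-j<t<j-1$.

| Name | Outgoing half-edges at | Incoming half-edges at |
|---|---|---|
| | $a_{j,t}$ twice | $a_{j,t+1}$ twice |
| | $z_{j,t}$ twice | $z_{j,t+1}$ twice |
| | $g_{j-1}$ | $g_j$ |
| | $a_{j,j-1}$ | $g_j$ |
| | $a_{j,j-1}$ | $w_j$ |
| right pool | $w_{j-1}$; $g_{j-1}$; each of $X_{j-1}$ twice; $z_{j,j-1}$ twice | each of $X_j$ twice |
| | $w_{-j}$ | $z_{j,1-j}$ |
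| feed | each of $Y_j$ | each of $Y_{j-1}$; $a_{j,1-j}$ twice |
| left pool | each of $Y_j$ | each of $Y_{j-1}$; $w_{1-j}$; $z_{j,1-j}$ |

The right pool has $4j$ half-edges in each direction. The feed and the left pool each have $2j+1$. Every layer has $2\ell+2$ states, and every state has exactly two half-edges toward each adjacent layer.

Given a rigid blueprint $\mathcal B$, form $\mathrm{Hide}(\mathcal B)$ by adding one gadget copy for each incoming half-edge of $\mathcal B$. If that half-edge belongs to $x$, move it, with its color, to the copy's $w_{-\ell}$, and add an edge $w_\ell\to x$. Each wire edge, including this last one, has a private color. The colors in the table are new and are *shared by all the copies*. We call the states of $\mathcal B$ *old*.

The new blueprint is rigid:

- States of kinds $z$ and $X$ lead only to those kinds, so they are dead ends.
- A state of kind $g$, $a$, or $Y$ in layer $t$ has optimal cost $\ell-t$. Unless it is $g_\ell$, it has a half-edge that always leads to one of these three kinds, and we designate that half-edge.
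- A forward step off a wire reaches a dead end. Plans from old states and wire states therefore follow wires. The costs of solvable old states are multiplied by $2\ell+2$, and the costs along a wire are determined by the old state at its head.

### 7.3 Crossing a Wire Is Expensive

Let $T_j$ be the tree of a single gadget of depth $j$, rooted at either end of its wire. The shape of $T_j$ is fixed. Only the kinds of its vertices are random.

Consider the following game. A player who knows the shape may *probe* any vertex in layer $j$ or $-j$ and learn its kind. Movement is free. The player wins by probing the other end of the root's wire.

**Lemma 6:** *Every strategy on $T_j$ satisfies $\Pr[\text{win}]\le(2/3)^{j-1}\,\mathbb E[\text{probes}]$.*

The case $j=1$ is immediate. We turn a strategy for $T_{j+1}$ into a strategy for $T_j$ that wins at least as often and uses at most two thirds as many probes in expectation.

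In $T_{j+1}$, take the root's neighbor on its wire. The component of this neighbor within layers $-j,\dots,j$ is distributed as $T_j$. Each non-root vertex $x$ in an outer layer of that component has two further children, in layer $j+1$ or $-j-1$.

Whatever the kind of $x$, the table shows that at least one of these two edges has the pool color of its side. Call that edge *ordinary*, choosing at random if both qualify, and call the other *special*. The distribution of the subtree behind the ordinary edge depends only on the side. The distribution of the subtree behind the special edge depends only on the side and the kind of $x$. Which child is special is an independent fair coin. The remaining subtrees, which hang from the two roots, are independent of $T_j$.

A player on $T_j$ can therefore toss the coins and generate all these subtrees privately. It probes $x$ only when the simulated strategy first probes behind the special edge of $x$. The target in $T_{j+1}$ is the special child of the target in $T_j$, so a simulated win gives a real win.

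Fix $x$, and let $\alpha$ be the probability that the strategy ever probes behind $x$. Until it does, nothing it sees depends on the coin of $x$. Its first probe there is thus behind the special edge with probability $\alpha/2$. Let $\beta\le\alpha/2$ be the probability that its first probe there is behind the ordinary edge and a later one is behind the special edge.

The player probes $x$ with probability $\alpha/2+\beta$. The simulated strategy makes at least $\alpha+\beta$ probes behind $x$ in expectation. Since $\beta\le\alpha/2$, we have $\alpha/2+\beta\le\frac23(\alpha+\beta)$. Summing over $x$ completes the induction. ∎

### 7.4 The Costs Multiply

**Lemma 7:** *Suppose every stored plan in $\mathrm{Hide}(\mathcal B)$ visits at most $\lambda$ states. Let $\mathcal A'$ be a local adapter on its tree, with the root drawn from any distribution on old states and the library sampled at rate $p$. If $\mathcal A'$ makes $T'$ inspections in expectation, then it can be simulated by a local adapter $\mathcal A$ on the tree of $\mathcal B$, with library rate $1-(1-p)^{4\ell+3}$, whose expected number of inspections is at most*

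$$3+3\left((2/3)^{\ell-1}+p\lambda\right)T'.$$

The tree of $\mathrm{Hide}(\mathcal B)$ can be generated in two steps. First take the tree of $\mathcal B$ and insert a wire into each edge. Call the result the *skeleton*. Then attach a *side tree* at each remaining half-edge of those wires.

Because the table's colors are shared by all gadget copies, the side trees are independent, with distributions that depend only on layer and direction. A stored plan that starts in a side tree stays there. So $\mathcal A$ can generate the side trees and their cases privately.

Group each old skeleton vertex with the wires that enter it. A group has at most $4\ell+3$ states, and we pad it with dummies to exactly that size. The adapter $\mathcal A$ interprets a case at an old vertex as the event that some member of its group is sampled, and draws the sampled members conditionally. Their costs and plans are determined by that case.

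Whenever an old skeleton vertex is first named to $\mathcal A'$, let $\mathcal A$ inspect it and its at most two successors. This supplies everything $\mathcal A'$ can see at that vertex or on its incident wires. The simulation is exact, and it remains to count the old skeleton vertices named.

The *maze* of a skeleton wire is the connected component of gadget states that contains it. Mazes of distinct skeleton wires are disjoint. If we ignore which gadget copy each state comes from, a maze is distributed as $T_\ell$, independently of the skeleton.

Say that a maze is *touched* if $\mathcal A'$ sees a case whose state or plan meets it. Each newly inspected state has a case with probability $p$, so at most $p\lambda T'$ mazes are touched in expectation. Say that a maze is *crossed* if $\mathcal A'$ inspects the far end of its skeleton wire while it is untouched. An old skeleton vertex other than the root can be named only if the maze between it and its parent is touched or crossed.

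Fix the skeleton and one maze. Until that maze is touched, a player of the game in Section 7.3 can simulate $\mathcal A'$. States in inner layers all look alike, and an inspection in an outer layer takes one probe. The player generates the sampling coins and everything outside the maze.

In particular, what lies beyond the ends of another wire in the maze depends only on that wire's gadget copy. The copy is uniform and independent of the kinds, so the player draws it on first seeing an end. Two wire ends belong to the same wire exactly when a directed path in the maze joins them, which the player can tell from the shape.

By Lemma 6, the probability that the maze is crossed is at most $(2/3)^{\ell-1}$ times the expected number of inspections in it. Summing over mazes, the expected number of old skeleton vertices named is at most $1+((2/3)^{\ell-1}+p\lambda)T'$. Each costs $\mathcal A$ at most three inspections. ∎

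### 7.5 Proof of Theorem 3

Let $\mathcal B_0$ consist of two paths of 100 states with private colors. One path ends in a goal and the other does not. The root is the first state of either path, with equal probability. Put

$$\ell=\lceil\log K\rceil+1,\qquad\rho=9\ell^2,\qquad h=\left\lfloor\frac{\log K}{5\log\rho}\right\rfloor,\qquad\mathcal B_{i+1}=\mathrm{Hide}(\mathcal B_i).$$

For large $K$, one application of Hide multiplies the number of states by at most $\rho$. The same bound holds for the growth of $\lambda$, and for the growth of the library rate in Lemma 7.

Start with rate $1/K$ on $\mathcal B_h$ and apply Lemma 7 $h$ times. Since $\rho^h\le K^{1/5}$, we always have $p\le K^{-4/5}$ and $\lambda\le100K^{1/5}$. Hence

$$(2/3)^{\ell-1}+p\lambda\le 2K^{-1/2}.$$

An adapter making $T$ inspections on the tree of $\mathcal B_h$ thus yields an equally accurate adapter on $\mathcal B_0$ that makes at most $4+(6/\sqrt K)^hT$ inspections in expectation.

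To be right with probability $3/5$ on $\mathcal B_0$, an adapter must see a case or inspect the last state with probability at least $1/5$. For large $K$, its path contains a case with probability at most $1/10$. So it walks the whole path with probability at least $1/10$, and makes at least 10 inspections in expectation. Accuracy $3/5$ on the tree of $\mathcal B_h$ therefore requires

$$T\ge(\sqrt K/6)^h=K^{\Omega(\log K/\log\log K)}.$$

Next we make almost all starting states hard. Attach a path of $\lceil\sqrt K\rceil$ new states, with private colors, leading into each of the two roots. Since $\mathcal B_h$ has at most $200K^{1/5}$ states, these paths hold a $1-o(1)$ fraction of the blueprint. The starting path contains a case with probability $o(1)$, and otherwise reveals nothing about its root. For small enough $c$, the accuracy from a uniformly random start is at most $3/5+o(1)$.

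Finally we pass to a finite domain. The blueprint has $n_0=\Theta(\sqrt K)$ states. Take $\mu=\lfloor N/n_0\rfloor$ copies and join the half-edges of each color by a uniformly random matching. Pad to $N$ states with isolated states, and assign names at random. By rigidity, optimal costs agree with the blueprint.

Reveal the matchings only as the adapter's inspections require. Including the states on stored plans, it sees $Q=O(T\sqrt K)$ states. Generate each matched half-edge by drawing uniformly from all opposite half-edges of its color, redrawing if the choice is already used. As long as every first draw belongs to a state not yet named, the process agrees with the tree.

Each color has at least $\mu$ half-edges in each direction, so the two processes differ with probability $O(Q^2/\mu)$. This is $o(1)$ when $N\ge K^{\log K}$ and $T\le K^{c\log K/\log\log K}$. The accuracy is at most $3/5+o(1)<2/3$. ∎

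## 8. Must One Search Backward?

Our adapters examine predecessors to find the cases that give lower bounds. Without this ability, even a carefully chosen library can be of little help.

**Theorem 4:** *Consider a deterministic local adapter whose inspections do not reveal predecessors, and which decides solvability correctly for every domain and library. For each even $K\ge4$ there is a domain with $b=2$ in which, for every library of at most $N/K$ cases, the adapter makes at least $2^{K/2-2}$ inspections on some problem.*

Let $n=K/2-1$. Take the butterfly graph with $n+1$ layers of $2^n$ states, and no goals. Each source has a unique path to each sink, and each state lies on a $2^{-n}$ fraction of these paths. The library has at most $N/K=2^{n-1}$ cases, so it meets at most half the paths. Some source $s$ therefore has case-free paths to at least $2^{n-1}$ sinks.

Suppose the adapter, started at $s$, fails to inspect one such sink $y$. Make $y$ a goal and update the stored cases accordingly. The only descendants of $s$ whose values change lie on the path to $y$, and none of them is stored. The adapter sees the same information and wrongly reports a dead end. ∎

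## 9. Related Work

Several of our ingredients are known. Lower bounds from stored distances and the triangle inequality underlie the ALT method (Goldberg & Harrelson, 2005), and propagating lower bounds along edges goes back to pathmax (Mérő, 1984).

Lemma 3 is a standard ranking argument. Eden, Indyk, and Xu (2021) use it to show that A* with $N^\alpha$ random beacons scans at most $N^{1-\alpha}$ extra states on average, under an assumption about ties. Their tables hold $N^\alpha$ numbers per state and serve all goals. Adding overloaded vertices to a random sample appears in the routing schemes of Thorup and Zwick (2001). What we add is the recursion on open pairs, Lemma 4, which controls its growth, and the thinning procedure.

Doubling path lengths is Savitch's (1970) idea. Barnes, Buss, Ruzzo, and Schieber (1998) combine a sparse set of remembered vertices with a recursive search to decide directed reachability in polynomial time and space $N/2^{\Omega(\sqrt{\log N})}$. Edmonds, Poon, and Achlioptas (1999) prove a nearly matching lower bound in a pebbling model. Those tradeoffs have a quasi-polynomial shape like ours, but they concern the working memory of a global search. Ours concern the time for one problem, given stored answers, and that time does not depend on $N$.

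Behnezhad, Roghani, and Rubinstein (2023) prove lower bounds for local matching algorithms using a hierarchy of decoy vertices and a reduction to a game on a randomly labeled tree. The nested pools of Section 7 borrow that idea. Our construction must also preserve directed reachability, withstand sampled answers, and compose with itself.

## 10. Conclusions

In every domain of bounded branching, a suitable $1/K$ fraction of the cases reduces optimal planning to a computation whose size is quasi-polynomial in $K$ and independent of the domain's size. The storage rule is simple: keep a random sample, then add the states that occur in many informative pairs. Dead ends are stored on the same footing as successes. For sampled libraries and local adapters, the worst-case cost of finding the optimal value of a typical problem lies between $K^{\Omega(\log K/\log\log K)}$ and $K^{O(\log K)}$.

### 10.1 On the scope of the bounds

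The libraries are a small fraction of the state space, but they remain exponential in the number of propositions. This is consistent with the negative results of Section 2. The constants in our exponents are large, and we make no claim about practical performance.

Theorem 2 returns a cost that is usually correct, whereas Theorem 1 always returns an optimal plan or a correct report of failure. Theorem 3 nearly matches Theorem 2, but it does not cover the chosen libraries of Theorem 1. Nor does it cover adapters that exploit the encoding of states or index cases by the interior states of their plans.

### 10.2 Future work

- Can a chosen library achieve time polynomial in $K$? The choice of stored states can itself encode hints, which our lower bound does not address.

- Is the correct exponent for sampled libraries $\log K$, $\log K/\log\log K$, or something between?

- A variabilized case stands for many ground cases. It would be useful to know when the set $\Lambda$ can be covered by few such cases.
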